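# A Short Proof of the Complexity of Decision Making in Credal Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Credal networks are Bayesian networks whose local mass functions are only known to lie in given polytopes. Antonucci, de Campos, Huber and Zaffalon showed that, under strong independence, deciding whether a state is maximal, or E-admissible, is NP-complete for polytrees and for bounded treewidth, and NP^PP-complete in general. The pairwise dominance test is complete for the complementary classes. A short proof is given that uses no earlier hardness result about graphical models. It covers rational local models given by constraints or by extreme points, with conditioning by regular extension. It holds for every treewidth bound of at least two and every queried variable with at least two states. The main simplification is a reduction from set splitting to a path of five nodes, verified by a single sum. One certificate gives all the upper bounds, and the standard reduction is retained for general topologies.

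*Keywords:* Credal Networks, Decision Making, Maximality, E-admissibility, Computational Complexity

## 1. Introduction

Credal networks (Cozman, 2000) relax Bayesian networks (Pearl, 1988) by letting each conditional mass function range over a convex set. The model then describes many joint distributions, which may disagree on the most probable state of a variable. Maximality (Walley, 1991) and E-admissibility (Levi, 1980) are two criteria for selecting the states that remain reasonable choices. Their complexity was characterized by Antonucci et al. (2015, Ths. 1–3).

The lower bounds in that work come from attaching an auxiliary node to an instance of credal inference. The difficulty therefore lies in the hardness of inference, which is imported from de Campos and Cozman (2005). For polytrees, several arguments for this hardness are known (see Mauá and Cozman, 2020, for a survey). An early one by da Rocha and Cozman (2002) encodes subset sum, but it has a state for each possible sum and is polynomial only for numbers written in unary. The simplest polynomial reduction we know, that of de Campos and Cozman (2005), uses a chain of the kind devised by Park and Darwiche (2004) for MAP. A random clause is passed along one layer per Boolean variable, and each layer records whether the clause has been satisfied so far. Mauá et al. (2014) obtain hardness even for ternary variables, at the price of approximating irrational parameters. In all these reductions the graph grows with the instance.

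Here we prove the three theorems directly. For polytrees we use one fixed graph, in which two nodes independently pick elements from random sets and a child checks that the picks differ. There are no layers and no invariant to propagate, and no intermediate inference problem has to be transformed. The shape of this network is that of the two-agent team decision problem (Papadimitriou and Tsitsiklis, 1982; Tsitsiklis and Athans, 1985), and representing decisions by vacuous credal sets is also a known device (de Campos and Ji, 2008). We are not aware of an earlier proof for credal networks along these lines.

The three upper bounds follow from one application of Carathéodory's theorem, in the manner familiar from probabilistic satisfiability (Georgakopoulos et al., 1988). For general topologies we claim no new idea: the reduction is that of Park and Darwiche (2004), as carried over to credal networks by Cozman et al. (2004), with its threshold adjusted.

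Sect. 2 fixes the notation and lists the classical facts we need. Sect. 3 gives the constructions and the theorem, and Sect. 4 concludes. All the propositions and the theorem are proved in Appendix A.

## 2. Bayesian and credal networks

### 2.1. Models

Let $\mathbf X=(X_0,\dots,X_n)$ be categorical variables indexing the nodes of an acyclic directed graph. Write $\Omega_{X_i}$ for the states of $X_i$ and $\pi_i$ for a configuration of its parents. A Bayesian network gives a mass function $P(X_i|\pi_i)$ for every $i$ and $\pi_i$, and has the joint

$$P(\mathbf x)=\prod_{i=0}^n P(x_i|\pi_i). \tag{1}$$

A credal network gives instead a nonempty polytope $K(X_i|\pi_i)$ of mass functions. The input lists all states and all parent configurations. Each polytope is given by rational linear constraints or by its rational extreme points, and our results hold under either convention. Treewidth refers to the moral graph.

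A Bayesian network is *compatible* if it takes one point from each local polytope, and *extreme* if all these points are extreme. The *strong extension* $K(\mathbf X)$ is the convex hull of the joints of the extreme networks. As Eq. (1) is affine in each local mass function, $K(\mathbf X)$ contains the joint of every compatible network.

The queried variable is $X_0$, and $\mathbf x_E$ is a possibly empty observation of other variables. Like Antonucci et al. (2015), we condition by regular extension:

$$K(X_0|\mathbf x_E):=\{P(X_0|\mathbf x_E)\ :\ P\in K(\mathbf X),\ P(\mathbf x_E)>0\}.$$

If no such $P$ exists, $K(X_0|\mathbf x_E)$ is taken to contain all the mass functions on $\Omega_{X_0}$.

### 2.2. Classical facts

Reductions are polynomial-time and many-one. We use the following facts, none of which concerns credal networks.

- **(F1)** SET SPLITTING is NP-complete (Lovász, 1973; Garey and Johnson, 1979). Given nonempty subsets $S_1,\dots,S_m$ of a finite set $V$, it asks whether $V$ can be coloured red and blue so that every $S_i$ contains both colours.
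- **(F2)** E-MAJSAT is NP^PP-complete (Littman et al., 1998). Given a Boolean formula $\varphi(\mathbf y,\mathbf z)$, it asks whether some assignment to $\mathbf y$ makes $\varphi$ true for more than half of the assignments to $\mathbf z$.
- **(F3)** A point of a finitely generated cone in $\mathbb R^k$ is a nonnegative combination of at most $k$ generators. The extreme points of a rational polytope have encoding length polynomial in that of its constraints. Linear programs are solvable in polynomial time (Schrijver, 1986).
- **(F4)** In a rational Bayesian network that is a polytree or has treewidth at most a fixed constant, $P(x_0,\mathbf x_E)$ is exactly computable in polynomial time (Pearl, 1988; Bodlaender, 1996; Koller and Friedman, 2009).
- **(F5)** Every #P function is computable in polynomial time with a PP oracle (Papadimitriou, 1994).

## 3. Decision making with credal networks

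### 3.1. One test for three tasks

Say that a state $a\in\Omega_{X_0}$ *survives* a set $D\subseteq\Omega_{X_0}$ if some $u\in K(X_0|\mathbf x_E)$ satisfies $u(a)\ge u(b)$ for all $b\in D$. The usual definitions then read as follows:

- $b$ *dominates* $a$ if $a$ does not survive $\{b\}$;
- $a$ is *maximal* if it survives $\{b\}$ for every $b\in\Omega_{X_0}$;
- $a$ is *E-admissible* if it survives $\Omega_{X_0}$.

*Upper bounds.* A certificate of survival consists of one Bayesian network for each state of $X_0$. The weights with which these networks are mixed are found by linear programming.

**Proposition 1.** *Deciding whether $a$ survives $D$ is in NP for polytrees and for each fixed treewidth bound, and in NP^PP for arbitrary networks. The number of states of $X_0$ may be part of the input.*

*Why mixtures are needed.* The argument of Antonucci et al. (2015) for E-admissibility checks a given joint without bounding the length of its description. A single compatible network does not always suffice. Let $X_0$ have states $(a,b,c)$ and two binary root parents $U,W$, each with all mass functions allowed. Give $X_0$ the mass function $(\frac13,\frac23,0)$ if $U=W=0$, $(\frac13,0,\frac23)$ if $U=W=1$, and $(0,\frac12,\frac12)$ otherwise. Then $a$ is a most probable state only when $P(U=W=0)=P(U=W=1)=\frac12$. This holds for a mixture of two extreme networks, but never when $U$ and $W$ are independent.

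*Lower bounds.* Both reductions have no evidence and $\Omega_{X_0}=\{0,1\}$. In this case all three tasks come down to whether

$$P(X_0=1)\ge\tfrac12\quad\text{in some extreme network.} \tag{2}$$

Each local model will be either a single mass function or *vacuous on a set $S$*, meaning that it contains all the mass functions supported on $S$. The extreme points of the latter are the point masses on $S$, so it has a short description under both input conventions.

### 3.2. Polytrees

*The network.* Given an instance $S_1,\dots,S_m\subseteq V$ of SET SPLITTING, with $m\ge1$, take the graph

$$I\longrightarrow A\longrightarrow X_0\longleftarrow B\longleftarrow J .$$

It is a polytree of treewidth two. Its local models are:

- $I$ and $J$ are uniform on $\{1,\dots,m\}$;
- $A$ and $B$ take values in $V$, with $K(A|I=i)$ vacuous on $S_i$ and $K(B|J=j)$ vacuous on $S_j$;
- $X_0$ is $0$ when $A=B$, and is uniform on $\{0,1\}$ when $A\ne B$.

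**Proposition 2.** *This network satisfies Eq. (2) if and only if the instance of SET SPLITTING is positive.*

*The idea.* State $1$ reaches probability one half only if $A$ and $B$ never coincide. Each of them must pick an element from every set, so their picks form the two colours of a splitting.

### 3.3. General topologies

*The network.* Given an instance $\varphi(\mathbf y,\mathbf z)$ of E-MAJSAT, let $t$ be the number of variables in $\mathbf z$. Adding an unused variable if necessary, assume $t\ge1$. Create a vacuous binary root for each variable in $\mathbf y$ and a uniform binary root for each variable in $\mathbf z$. Write $\varphi$ with connectives of at most two arguments, and add for each connective a deterministic node that computes it from its operands. Let $G$ be the node carrying the value of $\varphi$, and give it the child $X_0$ with

$$P(X_0=1|G=1)=\frac{2^t}{2^t+2},\qquad P(X_0=1|G=0)=0 .$$

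**Proposition 3.** *This network satisfies Eq. (2) if and only if the instance of E-MAJSAT is positive.*

### 3.4. Complexity analysis

The three propositions yield Ths. 1–3 of Antonucci et al. (2015), which we state together.

**Theorem 1.** *For credal networks specified and conditioned as in Sect. 2.1, the decision tasks are complete for the classes below. This holds when the number of states of $X_0$ is part of the input, and also when it is fixed to any $k\ge2$.*

| Task | Polytrees, or treewidth at most $w$ for any fixed $w\ge2$ | Arbitrary networks |
|---|---|---|
| Does $b$ dominate $a$? | coNP | coNP^PP |
| Is $a$ maximal? | NP | NP^PP |
| Is $a$ E-admissible? | NP | NP^PP |

*Hardness holds without evidence, and for the middle column it holds on the five-node graph of Sect. 3.2.*

## 4. Conclusions and outlooks

The complexity of dominance, maximality and E-admissibility follows from one certificate and two direct reductions. For polytrees, the hardness is already present in two independent choices and a comparison between them. The reduction uses unboundedly many states for the variables other than $X_0$, as does the chain it replaces. It therefore does not recover the finer result of Mauá et al. (2014) on ternary variables, which Th. 1 does not need. An equally short argument for that case would be of interest.

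## Appendix A. Proofs

**Proof of Prop. 1.** Suppose first that some element of $K(\mathbf X)$ gives $\mathbf x_E$ positive probability. Let $k:=|\Omega_{X_0}|$ and, for a joint $P$, let $v_P:=(P(x_0,\mathbf x_E))_{x_0}\in\mathbb R^k$. Since $v_P$ is linear in $P$, the set

$$C:=\{s\,v_P : s\ge0,\ P\in K(\mathbf X)\}$$

is the cone generated by the vectors of the extreme networks. The entries of $s\,v_P$ sum to $s\,P(\mathbf x_E)$, so $K(X_0|\mathbf x_E)$ consists exactly of the points of $C$ whose entries sum to one. By (F3), if $a$ survives $D$, there are extreme networks $P_1,\dots,P_k$, not necessarily distinct, for which the linear system

$$\lambda\ge0,\qquad u=\sum_{j=1}^k\lambda_j v_{P_j},\qquad \sum_{x_0}u(x_0)=1,\qquad u(a)\ge u(b)\quad\forall b\in D \tag{A.1}$$

has a solution $(\lambda,u)$. Conversely, a solution for any $k$ compatible networks has $u\in C$, and so shows that $a$ survives $D$.

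The machine guesses $k$ compatible networks, computes their vectors and solves Eq. (A.1). For each local model it either picks a listed extreme point, or guesses a rational point and checks the constraints. Guesses of polynomial length suffice by (F3).

For polytrees and bounded treewidth, the vectors are computed by (F4). In general, let $d$ be the product of all the denominators in a guessed network, an integer of polynomial length. By Eq. (1), $d^{\,n+1}P(x_0,\mathbf x_E)$ is the number of tuples $(\mathbf x,r_0,\dots,r_n)$ in which $\mathbf x$ agrees with $(x_0,\mathbf x_E)$ and each $r_i$ is an integer with $1\le r_i\le d\,P(x_i|\pi_i)$. This is a #P function, so (F5) applies.

It remains to recognize the case in which every element of $K(\mathbf X)$ gives $\mathbf x_E$ probability zero, where the answer is always yes. In each local polytope, find for each state a point maximizing the probability of that state, and average these points. The resulting compatible network gives positive probability to every $\mathbf x$ to which some compatible network does. Computing its vector as above therefore detects this case. ∎

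**Proof of Prop. 2.** An extreme network amounts to choosing elements $f(i),g(i)\in S_i$ for each $i$, and setting $A=f(I)$ and $B=g(J)$. Then

$$P(X_0=1)=\frac{|\{(i,j): f(i)\ne g(j)\}|}{2m^2},$$

which is at least $\frac12$ exactly when $f$ and $g$ have disjoint ranges. Given such $f$ and $g$, colour the range of $f$ red and the rest of $V$ blue. Each $S_i$ then contains the red $f(i)$ and the blue $g(i)$. Conversely, given a splitting, choose a red $f(i)$ and a blue $g(i)$ in each $S_i$. ∎

**Proof of Prop. 3.** An extreme network amounts to an assignment to $\mathbf y$. If $N$ assignments to $\mathbf z$ then satisfy $\varphi$, we have $P(G=1)=N/2^t$ and hence $P(X_0=1)=N/(2^t+2)$. This is at least $\frac12$ exactly when $N\ge2^{t-1}+1$, that is, when $N$ is more than half of $2^t$. ∎

**Proof of Th. 1.** Non-dominance and E-admissibility are single survival tests, and maximality is a conjunction of $|\Omega_{X_0}|$ of them. Prop. 1 thus gives all the upper bounds.

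For hardness, take either of the networks of Sects. 3.2 and 3.3, which are built in polynomial time. Add $k-2$ states of probability zero to $X_0$. If Eq. (2) holds, state $1$ survives $\Omega_{X_0}$, so it is E-admissible, maximal and not dominated by $0$. If Eq. (2) fails, then $P(X_0=1)<\frac12<P(X_0=0)$ in every extreme network, and hence throughout $K(\mathbf X)$. State $0$ then dominates state $1$, which is neither maximal nor E-admissible. The lower bounds follow from Prop. 2 with (F1), and from Prop. 3 with (F2). ∎

## References

- A. Antonucci, C. P. de Campos, D. Huber, M. Zaffalon, Approximate credal network updating by linear programming with applications to decision making, International Journal of Approximate Reasoning 58 (2015) 25–38.
- H. L. Bodlaender, A linear-time algorithm for finding tree-decompositions of small treewidth, SIAM Journal on Computing 25 (6) (1996) 1305–1317.
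- F. G. Cozman, Credal networks, Artificial Intelligence 120 (2000) 199–233.
- F. G. Cozman, C. P. de Campos, J. S. Ide, J. C. F. da Rocha, Propositional and relational Bayesian networks associated with imprecise and qualitative probabilistic assessments, in: Proceedings of the 20th Conference on Uncertainty in Artificial Intelligence, 2004.
- J. C. F. da Rocha, F. G. Cozman, Inference with separately specified sets of probabilities in credal networks, in: Proceedings of the 18th Conference on Uncertainty in Artificial Intelligence, 2002.
- C. P. de Campos, F. G. Cozman, The inferential complexity of Bayesian and credal networks, in: Proceedings of the 19th International Joint Conference on Artificial Intelligence, 1313–1318, 2005.
- C. P. de Campos, Q. Ji, Strategy selection in influence diagrams using imprecise probabilities, in: Proceedings of the 24th Conference on Uncertainty in Artificial Intelligence, 2008.
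- M. R. Garey, D. S. Johnson, Computers and Intractability, W. H. Freeman, 1979.
- G. Georgakopoulos, D. Kavvadias, C. H. Papadimitriou, Probabilistic satisfiability, Journal of Complexity 4 (1) (1988) 1–11.
- D. Koller, N. Friedman, Probabilistic Graphical Models: Principles and Techniques, MIT Press, 2009.
- I. Levi, The Enterprise of Knowledge, MIT Press, 1980.
- M. L. Littman, J. Goldsmith, M. Mundhenk, The computational complexity of probabilistic planning, Journal of Artificial Intelligence Research 9 (1998) 1–36.
- L. Lovász, Coverings and colorings of hypergraphs, in: Proceedings of the 4th Southeastern Conference on Combinatorics, Graph Theory, and Computing, 3–12, 1973.
- D. D. Mauá, F. G. Cozman, Thirty years of credal networks: specification, algorithms and complexity, International Journal of Approximate Reasoning 126 (2020) 133–157.
- D. D. Mauá, C. P. de Campos, A. Benavoli, A. Antonucci, Probabilistic inference in credal networks: new complexity results, Journal of Artificial Intelligence Research 50 (2014) 603–637.
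- C. H. Papadimitriou, Computational Complexity, Addison-Wesley, 1994.
- C. H. Papadimitriou, J. N. Tsitsiklis, On the complexity of designing distributed protocols, Information and Control 53 (3) (1982) 211–218.
- J. D. Park, A. Darwiche, Complexity results and approximation strategies for MAP explanations, Journal of Artificial Intelligence Research 21 (2004) 101–133.
- J. Pearl, Probabilistic Reasoning in Intelligent Systems, Morgan Kaufmann, 1988.
- A. Schrijver, Theory of Linear and Integer Programming, Wiley, 1986.
- J. N. Tsitsiklis, M. Athans, On the complexity of decentralized decision making and detection problems, IEEE Transactions on Automatic Control 30 (5) (1985) 440–446.
- P. Walley, Statistical Reasoning with Imprecise Probabilities, Chapman and Hall, 1991.
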